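# Universal Denoising of Continuous-Amplitude Signals in Polynomial Time up to the Capacity Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how long a context an efficient universal denoiser can exploit when a bounded real-valued individual sequence of length $n$ passes through a known memoryless channel of capacity $C$. Suppose that the channel is invertible and satisfies a Hölder condition, and that the loss is continuous. We construct a randomized context quantization scheme that comes within any fixed $\epsilon$ of the best sliding window denoiser with $2k\le(\log n)/(C+\eta)$ context symbols, in time $n^{O(\log(1/\eta))}$. The constant $1/C$ cannot be improved by any denoiser if the channel densities have a common support and the loss vanishes exactly on the diagonal. For Gaussian noise, time $n^{1+\gamma}$ suffices when $2k\le(\log n)/(C+\log(1/\gamma)+5)$. Time is counted in real arithmetic, with unit-cost evaluation of scalar channel functions. For wrapped Gaussian noise, we show that the exponent $\log(1/\eta)$ is optimal up to a constant factor among learners that make statistical queries to the noisy windows.**

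## I. Introduction

A sequence $x^n\in[a,b]^n$ is to be recovered from the output $Y^n$ of a known memoryless channel. Following the DUDE framework [3], [4], a universal denoiser is compared with the best rule that is tuned to $x^n$ and sees $k$ noisy symbols on each side of the current one. Larger $k$ gives a stronger benchmark, at a higher cost in data and computation.

For continuous amplitudes, Sivaramakrishnan and Weissman gave two universal schemes. The first [2] estimates the law of the clean window on a grid, at a cost exponential in $k$. The second [1] quantizes the noisy contexts and runs a context-free denoiser in each class. It takes linear time, and has since been used in compressed sensing [5]. Both optimality guarantees need a quantization step that tends to zero, so the grid has $e^{\omega(k)}$ cells. The first scheme is then superpolynomial when $k$ is of order $\log n$, and the second has more classes than samples. For finite alphabets this difficulty is absent, since all $e^{O(k)}$ windows can be enumerated.

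We show that polynomial time costs nothing in context length, to first order. Let $C$ be the capacity in nats. Under the conditions of Section II, the following context lengths are attained with arbitrarily small regret.

| Channel | Context length $2k$ | Time |
|---|---|---|
| any satisfying C1, C2 | $\dfrac{\log n}{C+\eta}$ | $n^{O(\log(1/\eta))}$ |
| Gaussian | $\dfrac{\log n}{C+3}$ | $n^{1+3/(C+3)}$ |
| Gaussian, $0<\gamma\le1$ | $\dfrac{\log n}{C+\log(1/\gamma)+5}$ | $n^{1+\gamma}$ |

The first row reaches the information-theoretic limit, under the nondegeneracy conditions of Proposition 1. The second is subquadratic at every noise level. At high signal-to-noise ratio it approaches both linear time and that limit. For wrapped Gaussian noise, we also prove that no fixed polynomial number of statistical queries to the windows reaches the limit.

The main idea is to replace a fine quantizer by a random, variable-resolution one that reproduces the channel *exactly*. It describes most symbols coarsely and a few finely. No approximation error accumulates along the context, and only $e^{O(k)}$ descriptions are typical.

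The closest earlier results are these. Viswanathan and Ordentlich [6] proved regret lower bounds exponential in $k$ for finite alphabets. For Gaussian noise in dimension $d$, the guarantees of Saha and Guntuboyina [8] for the nonparametric maximum likelihood estimator carry factors $(\log n)^{d}$. Diakonikolas and Kane [9] learn spherical Gaussian mixtures with suitably bounded means in polynomial time, but do not determine the optimal sample exponent. The role of capacity is suggested by channel resolvability [7], and our converse on context length is a routine coding argument. Our contribution concerns computation.

Our decompositions are related to the dyadic constructions of Li and El Gamal [10] and to channel upgrading [11]. The learning rule is a clipped form of Newton's recursion [12], analyzed with a potential as in [13]. Hiding low-order statistics from a query algorithm is an idea from [15].

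Section II fixes the setting. Section III reduces denoising to density estimation. Section IV constructs and analyzes the denoiser, and Section V derives the table. Section VI contains the lower bounds.

## II. Problem Setting and Notations

Given $x^n$, the symbols $Y_i\in\mathbb R$ are independent with densities $f_{x_i}$. Write $W(B|x)=\int_Bf_x$. For an interval $I\subseteq[a,b]$, let $\underline f_I=\inf_{x\in I}f_x$ and $\bar f_I=\sup_{x\in I}f_x$. We assume the following.

- **C1.** These envelopes are measurable, and $\int(\bar f_I-\underline f_I)\le K_0|I|^\alpha$ for some constants $K_0,\alpha>0$.
- **C2.** Distinct input distributions on $[a,b]$ induce distinct output distributions.

Both hold for additive noise whose density has bounded variation, such as Gaussian, Laplace or uniform noise. For C2, note that the characteristic function of the input is entire, while that of the noise is nonzero near the origin.

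By C1, the envelope $\bar f=\bar f_{[a,b]}$ is integrable. Hence the capacity $C=\sup I(X;Y)$, over inputs in $[a,b]$, is finite. It is positive by C2. We use the redundancy–capacity theorem [16]: there is a density $q^*$ with
$$D(f_x\|q^*)\le C\qquad\text{for all }x\in[a,b].\tag{1}$$

The loss $\Lambda:[a,b]^2\to[0,1]$ is continuous, and $L_{\hat X}$ is the average loss of a denoiser $\hat X$ over the $n$ symbols. Put $d=2k$ and $\mathcal N=\{k+1,\dots,n-k\}$. The benchmark is
$$D_k(x^n)=\inf_g\frac1{|\mathcal N|}\sum_{i\in\mathcal N}E\Lambda\big(x_i,g(Y_{i-k}^{i+k})\big),$$
where $g$ ranges over all measurable rules on the unquantized window. The *regret* of $\hat X$ is
$$\sup_{x^n}\big[EL_{\hat X}(x^n,Y^n)-D_k(x^n)\big].$$
The expectation includes the denoiser's own randomness. Throughout, $k=k_n\to\infty$.

A real arithmetic operation, a comparison, a memory access or a random draw costs one step. So does an evaluation of the scalar functions specified in Section IV-A. The letter $K$ denotes constants that do not depend on $n$, $k$ or $x^n$.

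## III. From Context Statistics to a Denoiser

### A. Construction of the Quantizer

For a context-free rule $g:\mathbb R\to[a,b]$, let $\rho_g(x)=\int\Lambda(x,g(y))f_x(y)\,dy$. We first show that finitely many such rules suffice, and that their losses can be estimated from noisy symbols, as in [3].

*Lemma 1:* For each $\epsilon>0$ there are step functions $g_1,\dots,g_M$, a partition of $\mathbb R$ into intervals $B_1,\dots,B_J$, and numbers $\ell_m(j)$ such that:

1. for every measurable $g$, some $m$ satisfies $\|\rho_g-\rho_{g_m}\|_\infty\le\epsilon$;
2. $\big|\sum_j\ell_m(j)W(B_j|x)-\rho_{g_m}(x)\big|\le\epsilon$ for all $m$ and $x$.

*Proof:* By C1, the functions $\rho_g$ are bounded and equicontinuous, so they form a totally bounded set in the uniform norm. Every $g$ is an almost everywhere limit of step functions. Dominated convergence with the envelope $\bar f$ shows that the corresponding functions $\rho$ converge uniformly. This proves the first claim.

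The functions $x\mapsto W(B|x)$, with $B$ an interval, are continuous. A signed measure that annihilates all of them has total mass zero, and its positive and negative parts induce the same output measure. By C2 it vanishes. The span of these functions is therefore dense in the continuous functions on $[a,b]$. Approximate each $\rho_{g_m}$ from this span and take a common partition. ∎

These finite tables depend only on $\epsilon$, the channel and the loss, and are built into the denoiser. Put $\ell_{\max}=\max|\ell_m(j)|$.

For $i\in\mathcal N$, let $c_i=(Y_{i-k}^{i-1},Y_{i+1}^{i+k})\in\mathbb R^d$, and let $j_i$ be the index of the cell containing $Y_i$. Let $p_i(c,j)$ be the density of $(c_i,j_i)$, and set
$$p=\frac1{|\mathcal N|}\sum_{i\in\mathcal N}p_i .$$
Integrals over $(c,j)$ use Lebesgue measure times counting measure. An estimate $\hat p$ of $p$ defines a context quantizer and a denoiser:
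$$Q(c)=\arg\min_{m\le M}\sum_j\ell_m(j)\hat p(c,j),\qquad \hat X_i=g_{Q(c_i)}(Y_i).\tag{2}$$
This has the architecture of [1], with a learned quantizer. The number of classes does not grow with $k$ or $n$.

### B. Analysis

*Lemma 2:* For a fixed integrable $\hat p$, the expected loss of (2), averaged over $\mathcal N$, is at most
$$D_k(x^n)+3\epsilon+2\ell_{\max}\|\hat p-p\|_1 .$$

*Proof:* The symbol $Y_i$ is independent of $c_i$. So the risk of any quantizer $Q'$ is the average of $E\rho_{g_{Q'(c_i)}}(x_i)$. By Lemma 1, this is within $\epsilon$ of
$$\int\sum_j\ell_{Q'(c)}(j)\,p(c,j)\,dc .$$
Replacing $p$ by $\hat p$ changes this integral by at most $\ell_{\max}\|\hat p-p\|_1$, and $Q$ minimizes the result.

Given any sliding window rule $g$, let $Q'(c)$ be the first index that Lemma 1 supplies for the context-free rule $g(c,\cdot)$. The risk of $Q'$ exceeds that of $g$ by at most $\epsilon$. Combining these bounds proves the lemma. ∎

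## IV. The Split-Channel Denoiser

### A. Construction of the Denoiser

A *splitting* of the channel consists of a countable set $\mathcal U$, probability densities $\psi_u$, and a probability kernel $V(u|x)$ such that
$$f_x=\sum_{u\in\mathcal U}V(u|x)\psi_u\quad\text{a.e., for every }x.\tag{3}$$
It also includes probability mass functions $\pi(\cdot)$ and $r(\cdot|y)$ on $\mathcal U$. Under $E_x$, draw $U\sim V(\cdot|x)$ and then $Y\sim\psi_U$. We require
$$\log^+\frac{\psi_U(Y)}{f_x(Y)},\qquad\log\frac1{r(U|Y)},\qquad\log\frac1{\pi(U)}$$
to have second moments bounded uniformly in $x$. The splitting has *parameters* $(\iota,H)$ if, for all $x$,
$$E_x\log\frac{\psi_U(Y)}{f_x(Y)}\le\iota,\qquad E_x\log\frac1{r(U|Y)}\le H.\tag{4}$$
The first parameter will be paid in samples and the second in time.

The unit-cost operations are evaluating $\psi_u(y)$, $\pi(u)$ and $r(u|y)$, and producing the next $u$ in decreasing order of $r(\cdot|y)$. For $\mathbf u\in\mathcal U^d$, the symbols $\psi_{\mathbf u}(c)$, $\pi(\mathbf u)$ and $r(\mathbf u|c)$ denote products over the $d$ coordinates.

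Fix $\eta>0$ and $0<\delta\le1/4$. Put
$$T=\Big\lfloor\frac{\delta|\mathcal N|}{4k+1}\Big\rfloor,\qquad\lambda=\frac{d^2}{T},\qquad\Gamma=\frac\delta\lambda ,$$
and assign to each context the list
$$\mathcal L(c)=\big\{\mathbf u:\ r(\mathbf u|c)\ge e^{-d(H+\eta)}\big\}.$$
The denoiser maintains weights $v_t(\mathbf u,j)$, starting from $v_0(\mathbf u,j)=\pi(\mathbf u)/J$. They define
$$\hat p_t(c,j)=(1+\lambda)^{-t}\sum_{\mathbf u\in\mathcal L(c)}v_t(\mathbf u,j)\psi_{\mathbf u}(c).$$
It proceeds as follows.

- In round $t=0,\dots,T-1$, draw a position uniformly among those in $\mathcal N$ whose windows are disjoint from all windows used so far. Let $(c,j)$ be its observation.
- For $\mathbf u\in\mathcal L(c)$, set
$$G_t(\mathbf u,j)=\min\Big\{\frac{\psi_{\mathbf u}(c)}{\hat p_t(c,j)},\ \Gamma\Big\},$$
with $0/0=0$. Set all other entries of $G_t$ to zero, and update $v_{t+1}=v_t(1+\lambda G_t)$.
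- Use (2) with $\hat p=\hat p_\tau$, where $\tau$ is drawn in advance, uniformly from $\{0,\dots,T-1\}$. Output arbitrary values outside $\mathcal N$.

Each window meets at most $4k+1$ windows. Hence at most a fraction $\delta$ of $\mathcal N$ ever becomes unavailable.

### B. Analysis

Let $\omega$ be the following distribution of $(\mathbf U,j)$. Choose $i\in\mathcal N$ uniformly, pass its clean context through $V$ coordinatewise, and draw $j$ with probabilities $W(B_j|x_i)$. By (3),
$$p(c,j)=\sum_{\mathbf u}\omega(\mathbf u,j)\psi_{\mathbf u}(c).$$

For a probability density $q$ on $\mathbb R^d$, let $\tilde p(c,j)$ be the same sum restricted to those $\mathbf u$ with
$$\mathbf u\in\mathcal L(c)\quad\text{and}\quad\psi_{\mathbf u}(c)\le\delta\Gamma q(c)/J.\tag{5}$$
Define
$$\beta=1-\int\tilde p,\qquad\kappa=\frac1{\lambda T}\sum_{\mathbf u,j}\omega(\mathbf u,j)\log\frac1{v_0(\mathbf u,j)} .$$

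*Lemma 3:* If $\beta\le\delta$ for some $q$, and $\kappa\le\delta$, then $E\|\hat p_\tau-p\|_1\le5\sqrt\delta$.

*Proof:* The definition of $G_t$ gives $\sum v_tG_t\le(1+\lambda)^t$. By induction, $\sum v_t\le(1+\lambda)^t$. In particular, $\int\hat p_t\le1$.

Each individual weight $v_T(\mathbf u,j)$ is at most $(1+\lambda)^T$, so
$$\sum_{t<T}\log\big(1+\lambda G_t(\mathbf u,j)\big)\le\lambda T+\log\frac1{v_0(\mathbf u,j)} .$$
Since $\lambda G_t\le\delta$, each logarithm on the left is at least $\lambda G_t/(1+\delta)$. Averaging over $\omega$ gives
$$\frac1T\sum_{t<T}\sum_{\mathbf u,j}\omega\,G_t\le(1+\delta)(1+\kappa).\tag{6}$$

Put $\hat p_t^+(c,j)=\hat p_t(c,j)+\delta q(c)/J$, which has mass at most $1+\delta$. If $\mathbf u$ satisfies (5), then $\psi_{\mathbf u}/\hat p_t^+$ is at most both $\psi_{\mathbf u}/\hat p_t$ and $\Gamma$. Therefore, at the observation $(c,j)$ of round $t$,
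$$\sum\omega\,G_t\ge\frac{\tilde p(c,j)}{\hat p_t^+(c,j)} .$$

Condition on the earlier positions and their noisy windows. The new observation has density $p^{(t)}$, the average of $p_i$ over the available positions. Both $p^{(t)}$ and $p$ dominate $|\mathcal N|^{-1}\sum_{i\text{ available}}p_i$, which has mass at least $1-\delta$. Thus $\underline p_t=\min(p^{(t)},\tilde p)$ is at most $p$ and has mass at least $1-\delta-\beta$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
E\Big[\sum\omega\,G_t\,\Big|\,\text{past}\Big]
&\ge\int\frac{\underline p_t^2}{\hat p_t^+}
=\int\frac{(\underline p_t-\hat p_t^+)^2}{\hat p_t^+}+2\int\underline p_t-\int\hat p_t^+\\
&\ge\frac{\|\underline p_t-\hat p_t^+\|_1^2}{1+\delta}+1-3\delta-2\beta .
\end{aligned}
$$
Together with (6), this yields
$$E\|\underline p_\tau-\hat p_\tau^+\|_1^2\le(1+\delta)\big(4\delta+2\beta+(1+\delta)\kappa\big)\le10\delta .$$
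Finally, $\|\hat p_\tau^+-\hat p_\tau\|_1=\delta$ and $\|\underline p_\tau-p\|_1\le2\delta$. The lemma follows, since $\sqrt{10\delta}+3\delta\le5\sqrt\delta$. ∎

*Theorem 1:* Assume C1 and C2, and let the channel have a splitting with parameters $(\iota,H)$. Fix $\epsilon,\eta>0$, and suppose that
$$2k\le\frac{\log n}{C+\iota+\eta}.$$
For a sufficiently small constant $\delta$ and all large $n$, the denoiser has regret at most $4\epsilon$. It runs in $O\big(n\,e^{2k(H+\eta)}\log^2n\big)$ steps.

*Proof:* With $q^*$ from (1), let
$$q_1=e^{-\eta/4}q^*+(1-e^{-\eta/4})\,\bar f\Big/\!\int\bar f ,$$
and let $q$ be its $d$-fold product. Then $D(f_x\|q_1)\le C+\eta/4$, and $f_x/q_1$ is uniformly bounded. Write
$$\log\frac{\psi_U(Y)}{q_1(Y)}=\log\frac{\psi_U(Y)}{f_x(Y)}+\log\frac{f_x(Y)}{q_1(Y)} .$$
By Markov's inequality for the reciprocal ratios, each term on the right is below $-z$ with probability at most $e^{-z}$. So the sum has uniformly bounded variance. Its mean is at most $C+\iota+\eta/4$.

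We have $\delta\Gamma/J\ge n/(K\log^3n)$, which exceeds $e^{d(C+\iota+\eta/2)}$ for large $n$. Given the position $i$, the $d$ coordinates of $(\mathbf U,c)$ are independent. By Chebyshev's inequality, the second condition in (5) fails with probability $O(1/d)$. So does the first, by (4). Hence $\beta=O(1/d)$. Also, $\kappa\le(Kd+\log J)/d^2$. Both bounds are uniform in $x^n$, so Lemma 3 applies for large $n$.

Condition on the training positions, their windows and $\tau$. At positions whose windows avoid the training windows, the noise still has its original law. The other positions form at most a fraction $\delta$ of $\mathcal N$. Lemma 2 therefore bounds the regret by
$$3\epsilon+10\ell_{\max}\sqrt\delta+\delta+2k/n .$$
This is at most $4\epsilon$ for small $\delta$ and large $n$.

For the running time, enumerate $\mathcal L(c)$ by depth-first search. Visit children in decreasing order of $r$, and stop when the partial product falls below $e^{-d(H+\eta)}$. The partial products at each depth sum to at most one. So each depth contains at most $e^{d(H+\eta)}$ surviving nodes.

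Store only the weights that have been updated, in a balanced search tree. A lookup costs $O(\log^2n)$ steps, since keys have length $O(\log n)$ and the tree has polynomial size. Maintaining the available positions costs $O(k)$ steps per round. Training and denoising together process at most $2n$ lists. ∎

The algorithm never uses $q$. Lemma 3 may therefore be applied with a density chosen for the particular sequence.

## V. Two Splittings

### A. Quantizing the Clean Symbol

*Theorem 2:* Assume C1 and C2. There is a constant $A$, depending only on the channel, with the following property. For every $\epsilon>0$ and $0<\eta\le1/2$, if
$$2k\le\frac{\log n}{C+\eta},$$
then for all large $n$ regret at most $\epsilon$ is attained in $n^{A\log(1/\eta)}$ steps.

*Proof:* Fix an integer $l_0\ge0$ with $\vartheta=K_0\big((b-a)2^{-l_0}\big)^\alpha\le1$. At level $l\ge0$, divide $[a,b]$ into $2^{l_0+l}$ equal intervals. Let $\mathcal U$ consist of all these intervals, and let $I_l(x)$ be the one of level $l$ that contains $x$.

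Define $h_I=\underline f_I$ at level zero. At deeper levels, define $h_I=\underline f_I-\underline f_{I^+}$, where $I^+$ is the parent of $I$. These functions are nonnegative. By C1,
$$\int\Big(f_x-\sum_{l'\le l}h_{I_{l'}(x)}\Big)=\int\big(f_x-\underline f_{I_l(x)}\big)\le\vartheta2^{-\alpha l}.\tag{7}$$
Hence (3) holds with
$$V(I|x)=\mathbf 1\{x\in I\}\int h_I,\qquad\psi_I=h_I\Big/\!\int h_I .$$
If $\int h_I=0$, the density $\psi_I$ is arbitrary. For $I$ of level $l$, set
$$r(I|y)=\pi(I)=2^{-l_0-2l-1}.$$

Let $P_l=V(I_l(x)|x)$. By (7), $P_0\ge1-\vartheta$, and $P_l\le\vartheta2^{-\alpha(l-1)}$ for $l\ge1$. Equation (3) gives $\psi_U(Y)/f_x(Y)\le1/V(U|x)$. Using $P\log(1/P)\le\min(\sqrt P,1-P)$, we obtain
$$E_x\log\frac{\psi_U(Y)}{f_x(Y)}\le\sum_lP_l\log\frac1{P_l}\le K\sqrt\vartheta ,$$
where $K$ depends only on $\alpha$. The geometric tail of the level and the inequality $P\log^2P\le3\sqrt P$ give the required second moments. The same tail gives $H\le l_0\log2+K$.

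Choose $l_0=O(\log(1/\eta))$ so that $\iota\le\eta/2$. Apply Theorem 1 with $\epsilon/4$ and $\eta/2$. The running time is $O(n^{1+(H+1)/C}\log^2n)$. ∎

### B. Quantizing the Noisy Symbol

*Theorem 3:* Let the noise be additive $N(0,\sigma^2)$, and fix $\epsilon>0$ and $0<s\le1$. If
$$2k\le\frac{\log n}{C+\log(1/s)+3},$$
then for all large $n$ regret at most $\epsilon$ is attained in $n^{1+\gamma(s)}$ steps, where
$$\gamma(s)=\frac{4s\log(2/s)}{C+\log(1/s)+3}\le4s .$$

Taking $s=1$ and $s=\gamma/4$ gives the last two rows of the table.

*Proof:* At level $l\ge0$, partition the output line into the intervals $s\sigma2^{-l}[i,i+1)$, $i\in\mathbb Z$. Let $\mathcal U$ consist of all these intervals. Let $\psi_I$ be the uniform density on $I$, and set
$$V(I|x)=|I|\Big(\inf_{y\in I}f_x(y)-\inf_{y\in I^+}f_x(y)\Big),$$
omitting the second infimum at level zero. The sum in (3) telescopes to $f_x(y)$, by continuity.

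The function $f_x$ has total variation less than $1/\sigma$. So the level of $U$ exceeds $l$ with probability at most $s2^{-l}$, and its mean is at most $2s$.

For $I$ of level $l$, contained in the level-zero interval with index $i$, put
$$r(I|y)=\mathbf 1\{y\in I\}\Big(1-\frac s2\Big)\Big(\frac s2\Big)^l,\qquad\pi(I)=\tfrac13\,2^{-|i|-2l-1}.$$
The second moment conditions follow from the geometric tail of the level and the Gaussian tail of $Y$. Moreover,
$$E_x\log\frac{\psi_U(Y)}{f_x(Y)}\le\log\frac1s+\frac12\log(2\pi e)+2s\log2\le\log\frac1s+2.9,$$
$$E_x\log\frac1{r(U|Y)}\le s+2s\log\frac2s\le3.5\,s\log\frac2s .$$
Apply Theorem 1 with $\epsilon/4$ and $\eta=s/10$. Since $H+\eta\le3.7s\log(2/s)$, the factor $\log^2n$ is absorbed in the stated bound. ∎

These results also cover the stochastic setting. For a stationary source, $ED_k(X^n)$ is at most the Bayes risk of estimating $X_0$ from $Y_{-k}^k$. The same denoisers come within $\epsilon$ of that risk, uniformly over stationary sources.

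## VI. Lower Bounds

In this section $w=2k+1$.

### A. The Limit on Context Length

We use a standard threshold decoder. Let the symbols $\xi_t$ be independent with law $F$, output density $q$ and mutual information $I_F$. Consider $N$ windows $\xi^{(t)}=\xi_{t-k}^{t+k}$, either on the line or on a cycle of length $N>2w$. Say that $y=(y_{-k},\dots,y_k)$ *accepts* $t$ if
$$S_t(y)=\prod_{|l|\le k}\frac{f_{\xi_{t+l}}(y_l)}{q(y_l)}\ge e^{w(I_F-\eta/2)} .$$

*Lemma 4:* Suppose that $N\le e^{w(I_F-\eta)}$ for a fixed $\eta>0$. With probability $1-o(1)$, the noisy version of window $i$ accepts exactly the index $i$. With probability $1-o(1)$, an independent sample from $q^{\otimes w}$ accepts no index.

*Proof:* The true index is accepted by the law of large numbers. For $t>i$, integrate out $\xi_{t+k},\xi_{t+k-1},\dots$ in that order. Each is independent of all other variables that remain in the product, so $ES_t\le1$. For $t<i$, use the reverse order. The bound $ES_t\le1$ also holds for an independent sample. Markov's inequality and a union bound give a false acceptance probability of at most $e^{-\eta w/2}$. ∎

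*Proposition 1:* Assume also that the sets $\{f_x>0\}$ coincide, and that $\Lambda(x,\hat x)=0$ exactly when $x=\hat x$. If $(1+\eta)(\log n)/C\le2k<n$ for a fixed $\eta>0$, then the regret of every sequence of denoisers has a positive lower limit.

*Proof:* Draw the clean symbols independently from a law $F$ with $I_F>C/(1+\eta)$. Every denoiser has expected loss at least the single-symbol Bayes risk of $F$. This risk is positive, because the posterior is almost surely equivalent to the nondegenerate law $F$.

A window rule tuned to the clean sequence can output the center of the first accepted window. By Lemma 4, its expected loss tends to zero. Hence $ED_k(X^n)\to0$. ∎

### B. The Growth of the Exponent

Let inputs and outputs lie on the circle $\mathbb T=\mathbb R/\mathbb Z$. The channel adds $N(0,\sigma^2)$ noise modulo one, and the loss is squared circular distance. Write $f$ for the noise density. Its Fourier coefficients are $e^{-2\pi^2\sigma^2v^2}$. The uniform input attains $C=\int f\log f$. Conditions C1 and C2 hold, and the proof of Theorem 2 applies with arcs in place of intervals.

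We use the VSTAT oracle of [14]. A learner submits a function $\phi:\mathbb T^w\to[0,1]$. Let $\mu$ be its mean on a noisy window of an unknown stationary source. The learner receives any number within
$$\max\Big\{\frac1n,\sqrt{\frac{\mu(1-\mu)}n}\Big\}$$
of $\mu$. This models a count over $n$ windows. The learner may be adaptive, randomized and computationally unbounded, and it finally outputs a rule $g:\mathbb T^w\to\mathbb T$. It is *$\epsilon$-accurate* if its expected risk is within $\epsilon$ of the best such rule, for every stationary source and all admissible answers.

*Theorem 4:* There are positive constants $\epsilon_0,\eta_0,A_1,A_2$, depending only on $\sigma$, with the following property. Fix $0<\epsilon\le\epsilon_0$ and $0<\eta\le\eta_0$, and let $n=\lceil e^{2k(C+\eta)}\rceil$. For all large $k$, the least number of queries of an $\epsilon$-accurate learner lies between
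$$n^{A_1\log(1/\eta)}\qquad\text{and}\qquad n^{A_2\log(1/\eta)} .$$

*Proof of the upper bound:* Use the algorithm of Theorem 2, whose list $\mathcal L$ does not depend on the context. Averages over positions are now replaced by expectations over the source.

In each round, query $G_t(\mathbf u,j)/\Gamma$ for every $\mathbf u\in\mathcal L$ and every $j$. Let $\bar G$ be the mean of $G_t(\mathbf u,j)$, and let $\hat G$ be $\Gamma$ times the answer. Since $\Gamma\le n/d^2$,
$$|\hat G-\bar G|\le\zeta(1+\bar G),\qquad\zeta=2/d .$$
Update the weight with $G'=\max\{0,(\hat G-\zeta)/(1+\zeta)\}$, which satisfies
$$(1-2\zeta)\bar G-2\zeta\le G'\le\bar G .$$
The bound $\sum v_t\le(1+\lambda)^t$ is preserved. Inequality (6) holds for $\bar G$, with $\kappa$ increased by $O(1/d)$. The rest of Lemma 3 holds with $p^{(t)}=p$, and Lemma 2 gives the accuracy. The number of queries is $TJ|\mathcal L|\le n^{O(\log(1/\eta))}$.

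*Proof of the lower bound:* All constants below depend only on $\sigma$. We fix a small $\eta$ and let $w\to\infty$.

*Step 1: the sources.* Put $N=\lfloor e^{w(C-\eta)}\rfloor$. Draw independent uniform symbols $\xi_t$ on a cycle of length $N$, and let $P_N$ be the uniform distribution on the windows $\xi^{(t)}$. Define the set of low frequencies
$$\mathcal V=\{v\in\mathbb Z^w\setminus\{0\}:\ \pi^2\sigma^2|v|^2\le\eta w\}.$$
For every $z>0$,
$$|\mathcal V|\le e^{z\eta w/(\pi^2\sigma^2)}\Big(\sum_{i\in\mathbb Z}e^{-zi^2}\Big)^w .$$
Taking $z$ large and then $\eta\le C/20$ small, we may assume $|\mathcal V|\le e^{Cw/8}$.

Let $\Pi$ be the Fourier projection onto $\mathcal V$, and let $h=\Pi P_N$. This is a real trigonometric polynomial with integral zero. Each of its coefficients is an average of $N$ centered terms of modulus one. Each window meets fewer than $2w$ windows, so each coefficient has second moment at most $2w/N$. Therefore
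$$E\|h\|_\infty\le|\mathcal V|\sqrt{2w/N}\to0 .$$
When $\|h\|_\infty<1$, define the probability law
$$P=\tfrac12P_N+\tfrac12(1-h)\,dx .$$
Its marginals on the first and last $w-1$ coordinates agree. Indeed, this holds for $P_N$, and $\mathcal V$ is invariant under permutations of coordinates. Thus $P$ is the window law of a stationary Markov process of order $w-1$.

*Step 2: a single query.* Fix $\phi$ independently of $\xi$, and let $\mu_0=\int\phi$. We bound the probability that $\mu_0$ is an inadmissible answer for $P$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\mu_0\le1/2$. Put
$$\theta=\tfrac14\max\{1/n,\sqrt{\mu_0/n}\}.$$
The answer $\mu_0$ is admissible whenever $|\mu-\mu_0|\le\theta$. This is immediate if $\mu_0\le1/n$. Otherwise $\theta\le\mu_0/4$, which gives $\mu(1-\mu)\ge9\mu_0/32$.

Since $N/n\ge e^{-2\eta w}/2$, we have
$$N\theta\ge\tfrac18e^{-2\eta w},\qquad(N\theta)^2\ge\tfrac1{64}e^{-2\eta w}N\mu_0.\tag{8}$$

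Let $\bar\phi(x)$ be the mean of $\phi$ given the clean window $x$, and put $\chi=\bar\phi-\mu_0-\Pi\bar\phi$. The definition of $P$ and Parseval's identity give
$$\mu-\mu_0=\frac1{2N}\sum_t\chi(\xi^{(t)}),\qquad\int\chi=0,\qquad\int\chi^2\le e^{-4\eta w}\mu_0.\tag{9}$$
Set $z_0=e^{-\eta w}N\theta$ and $\mathcal B=\{x:|\chi(x)|>z_0\}$. If no window lies in $\mathcal B$, we may replace $\chi$ in the sum by $\chi'=\chi\mathbf 1_{\mathcal B^c}$. By (8) and (9),
$$\Big|N\!\int\chi'\Big|\le\frac{N\int\chi^2}{z_0}\le64e^{-\eta w}N\theta\le N\theta .$$

Partition the windows into at most $2w$ classes, each consisting of disjoint windows. Within a class, the centered terms are independent and bounded by $2z_0$. Their total variance is at most $64e^{-2\eta w}(N\theta)^2$. Apply Bernstein's inequality to each class, with deviation $N\theta/(2w)$. For large $w$, the probability that $\mu_0$ is inadmissible is at most
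$$N\operatorname{vol}(\mathcal B)+4w\exp\big(-e^{\eta w/2}/4\big).\tag{10}$$

*Step 3: the volume of $\mathcal B$.* From (8),
$$z_0\ge\tfrac18e^{-3\eta w},\qquad\mu_0\le128\,z_0^2\,e^{-w(C-5\eta)}.\tag{11}$$
Every Fourier coefficient of $\bar\phi$ has modulus at most $\mu_0$. Using $\mu_0\le\sqrt{\mu_0}$ and (11), we get
$$|\chi-\bar\phi|\le(1+|\mathcal V|)\mu_0\le z_0/2$$
for large $w$. So $\bar\phi>z_0/2$ on $\mathcal B$.

Let $x_1,\dots,x_L\in\mathcal B$ have pairwise distances at least $R\sqrt w$. Put $\Omega=e^{w(C+K_1\sqrt\eta)}$. Let $\tilde f_i$ be the density $f^{\otimes w}(\cdot-x_i)$, set to zero wherever it exceeds $\Omega$. The function $\log f$ is bounded and has mean $C$ under $f$. By Hoeffding's inequality, a suitable $K_1$ makes the removed mass at most $e^{-4\eta w}\le z_0/4$. Thus
$$\int\phi\tilde f_i\ge z_0/4 .$$

There is $c_1>0$ such that
$$\int\sqrt{f(y-x)f(y-x')}\,dy\le e^{-c_1\operatorname{dist}(x,x')^2}.$$
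To see this, note that the first Fourier coefficient bounds the total variation distance below by a multiple of $\operatorname{dist}(x,x')$. The same then holds for the Hellinger distance. Since $\tilde f_i\tilde f_j\le\Omega(\tilde f_i\tilde f_j)^{1/2}$, the Cauchy–Schwarz inequality gives
$$\Big(\frac{Lz_0}4\Big)^2\le\mu_0\int\Big(\sum_i\tilde f_i\Big)^2\le\mu_0\,\Omega\big(L+L^2e^{-c_1R^2w}\big).$$
Put $K_2=K_1+5$. By (11),
$$1\le2048\,e^{K_2\sqrt\eta\,w}\big(L^{-1}+e^{-c_1R^2w}\big).$$
Choose $c_1R^2=2K_2\sqrt\eta$. Then $L\le4096\,e^{K_2\sqrt\eta\,w}$ for large $w$.

The balls of radius $R\sqrt w$ around a maximal separated set cover $\mathcal B$. Each has volume at most $(R\sqrt{2\pi e})^w$. Consequently, uniformly in $\phi$,
$$\operatorname{vol}(\mathcal B)\le(K_3\eta^{1/4})^w.\tag{12}$$

*Step 4: conclusion.* Take $\eta$ so small that $e^CK_3\eta^{1/8}\le1/2$. Suppose that a learner makes at most $\eta^{-w/8}$ queries. Fix its randomness, and answer every query $\phi$ by $\int\phi$. The resulting queries and the output $g$ are independent of $\xi$. By (10) and (12), with probability $1-o(1)$ the source $P$ is defined and all these answers are admissible.

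Let $D_*>0$ be the single-symbol Bayes risk for a uniform input. Under the uniform window law, every rule has risk at least $D_*$. Each $\xi^{(t)}$ is uniform, and $E\|h\|_\infty\to0$. So the risk of $g$ under $P$, averaged over $\xi$, is at least $D_*-o(1)$.

Now consider the rule that outputs the center of the first accepted window, and uses the single-symbol Bayes rule if none is accepted. By Lemma 4, its average risk is $o(1)$ under $P_N$ and $D_*+o(1)$ under $(1-h)\,dx$. Its average risk under $P$ is therefore $D_*/2+o(1)$.

Against the oracle that answers $\int\phi$ whenever this is admissible, the learner has average excess risk at least $D_*/2-o(1)$. It is not $\epsilon_0$-accurate for $\epsilon_0=D_*/4$. Finally, $n\le e^{w(C+\eta)}$, so
$$\eta^{-w/8}\ge n^{\log(1/\eta)/(8(C+\eta))}.\qquad∎$$

Theorem 4 concerns statistical queries to windows of length $2k+1$, for the wrapped channel. It is not a running time bound for arbitrary algorithms. We do not know whether the exponent must also grow for the ordinary amplitude-limited Gaussian channel.
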